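\documentclass[reprint,nofootinbib,amsmath,amssymb,aps]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\score}{sc}
\DeclareMathOperator{\ex}{ex}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\x}{\bm{x}}
\newcommand{\w}{\bm{w}}

\begin{document}

\title{Kernel Classifiers Can Need Exponentially More Data\\ than a Single Re-uploading Qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variational quantum models are known to need exponentially fewer samples than kernel methods on certain regression tasks. In classification, where only the sign of the output matters, no comparable separation from all kernels has been available. In this work, we prove one for real-valued inputs. We construct a task in dimension $d$ that a single-qubit data re-uploading circuit learns from $\mathcal{O}(d)$ samples, while every kernel method needs $2^{\Omega(d)}$ samples to beat random guessing by a constant. The kernel can be classical or quantum, on any number of qubits, and we assume nothing about its margin, its evaluation precision or its training. It follows that replacing a classifier with $D$ encoding gates by the best possible kernel costs $2^{\Theta(D)}$ samples in the worst case. The same task separates boosting from all kernel methods. Lower bounds on the feature dimension do not give these results, because the features of a kernel model depend on the training data. Our proof uses instead that each feature depends on only one training example. The inputs have very high, finite precision, which is how the argument avoids a known barrier from circuit complexity.
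\end{abstract}

\maketitle

\section{Introduction}

A parametrized quantum circuit can be turned into a learning model in several ways. An \emph{explicit} model encodes the input in a quantum state and measures a trainable observable. An \emph{implicit} model, or kernel method, combines the overlaps of that state with the encoded training points \cite{havlicek19,schuld19}. A \emph{data re-uploading} model alternates encoding and trainable gates \cite{perez20}. Kernel methods have convex training problems and optimal training loss for a given encoding \cite{schuld21}, so it is natural to ask whether the other two models are ever needed.

Jerbi \emph{et al.}~\cite{jerbi23} showed that they are. Building on classical dimension arguments \cite{daniely20,hsu21}, they exhibited a regression task, based on parities, on which one re-uploading qubit is exponentially more sample efficient than kernel methods. However, the best-known proposals for quantum kernels are classifiers \cite{havlicek19,schuld19,liu21}, and a model can have a large squared error while predicting every sign correctly. For classification with constant error, Ref.~\cite{jerbi23} obtains only a logarithmic lower bound on the number of qubits, and closes with the question of whether its separations survive. Other known limitations of quantum kernels concern particular encodings or a limited number of measurements \cite{huang21,kubler21}.

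Two obstacles stand in the way. First, for inputs and parameters with polynomially many bits, a superpolynomial lower bound would imply new lower bounds for depth-two threshold circuits \cite{alman17,kamath20}. Second, the features $\kappa(\cdot,\x^{(m)})$ of a kernel model are built from the training set. Whenever the inputs carry information about the target, these features adapt to it, and even an exponential lower bound for all fixed feature maps says nothing about the number of samples.

In this work, we avoid the first obstacle by using real inputs of high precision, and we overcome the second with a new structure theorem for kernel expansions. The outcome is an exponential separation in sample complexity for classification. It holds against every kernel and at every constant error below $1/2$, and it is optimal up to the constant in the exponent.

\section{Quantum models as classifiers}

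In this section, we recall the three types of models and introduce a larger family to which our lower bound applies. A model $f$ predicts the label $\sign f(\x)$, with $\sign 0=1$. Its error for a target $g$ and an input distribution $\mathcal{D}$ is $\Pr_{\x\sim\mathcal{D}}[\sign f(\x)\neq g(\x)]$.

\subsection{Explicit, implicit and re-uploading models}

An explicit model on $n$ qubits is a function $f(\x)=\text{Tr}[\rho(\x)O]$ with a fixed encoding $\rho$ and a trainable observable $O$. An implicit model trained on independent samples $\x^{(1)},\ldots,\x^{(M)}$ from $\mathcal{D}$ is a function
\begin{equation}\label{eq:implicit}
f(\x)=\alpha_0+\sum_{m=1}^M\alpha_m\,\kappa(\x,\x^{(m)}).
\end{equation}
Quantum kernels have $\kappa(\x,\x')=\text{Tr}[\rho(\x)\rho(\x')]$, but we allow any real function $\kappa$.

A data re-uploading model is the expectation value of an observable after a circuit that interleaves encoding gates with data-independent, trainable gates. Following Ref.~\cite{jerbi23}, an encoding gate is a rotation $R_P(h(\x))=e^{-\mathrm{i}h(\x)P/2}$, for a Pauli string $P$ and a fixed function $h$. We also consider the original variant with \emph{trainable input weights} \cite{perez20}, whose rotation angles are trainable linear functions of $\x$.

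\subsection{One-example models}

A \emph{one-example model of size $r$} is a function
\begin{equation}\label{eq:one-example}
f(\x)=\sum_{m=1}^r\alpha_m\,\phi_m(\x;e_m),
\end{equation}
where each $e_m$ is one labeled example of the training set. The real functions $\phi_m$, and the positions of the $e_m$ in the training set, are chosen independently of the target and the data, possibly at random. The coefficients $\alpha_m$ may depend arbitrarily on the whole training set, and even on the target itself.

An implicit model is a one-example model of size $M+1$. A model that selects or combines $K$ given kernels has size at most $KM+1$. An explicit model on $n$ qubits has size $4^n$, with features that ignore their example.

\section{An exponential separation in classification}

We first review what is known about linear classifiers. We then define our task, state the separation and outline its proof.

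\subsection{Classical background}

The smallest dimension in which a class can be represented \emph{exactly} by linear classifiers is its sign-rank. Exponential lower bounds on sign-rank are known for parities \cite{forster02}, DNF formulas \cite{razborov10} and intersections of two halfspaces \cite{bun26}. Such bounds underlie recent distribution-free separations between learned and fixed features \cite{patel26,barzilai26}. They do not apply to classifiers that may err on a constant fraction of the inputs.

Error-tolerant notions of dimension were studied in Refs.~\cite{kamath20,chornomaz25,bindua26}. For explicit classes, the lower bounds obtained there are at most linear in the input dimension, and the stronger ones concern classes obtained by counting. Kamath \emph{et al.}~\cite{kamath20} convert dimension bounds into sample bounds for kernel methods when the input distribution is the same for all targets. To our knowledge, no superpolynomial sample lower bound for unrestricted kernel classifiers was known for a class described by small circuits.

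\subsection{The learning task\label{sec:task}}

Our targets are parities of $k$ halfspaces. The input $\x$ has a component $x_0$ and components $x_{j,a}$, indexed by a \emph{slot} $j=(i,b)\in\J=[k]\times\{1,2\}$ and an \emph{address} $a\in[q]$. We call $i$ the group of the slot and $b$ its side. The number $q$ is a constant, and $d=2kq+1$; other dimensions are reached by padding with zeros. For weights $\w=(w_{j,a})$, let $z_j=\sum_a w_{j,a}x_{j,a}$ and
\begin{equation}\label{eq:target}
g_{\w}(\x)=\prod_{i=1}^k\sign\big(1-z_{i,1}-z_{i,2}\big).
\end{equation}

The input distribution is built from a standard hard distribution for comparing two numbers \cite{viola15,braverman16}. Order the $B$-bit strings lexicographically. To draw $(\xi,\eta)\sim\mu_B$, choose $\eta$ and a position $l\in[B]$ uniformly. Then let $\xi$ agree with $\eta$ before position $l$, differ at position $l$, and be uniform afterwards. This distribution is symmetric in $\xi$ and $\eta$.

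Each slot $j$ has a large integer $B_j$, fixed in Appendix~\ref{app:lower}. A \emph{digit} of slot $j$ is a $B_j$-bit string, identified in order with a number in $\{1,\ldots,2^{B_j}\}$. Let $T=2^k$ and $\Lambda=160k+1$. For a word of $T$ digits or zeros, let $\val$ be the integer it represents in base $2^{B_j}+1$, most significant digit first. A random target is obtained by drawing independent uniform words $\theta_{j,a}$ of $T$ digits and setting
\begin{equation}
w_{j,a}=\Lambda^{-\val(\theta_{j,a})}.
\end{equation}
An input $\x\sim\mathcal{D}_{\w}$ is generated as follows.
\begin{enumerate}
\item Draw a uniform \emph{level} $t\in[T]$. The \emph{depth} of slot $j$ is $t_j=t$ on side 1 and $t_j=T+1-t$ on side 2.
\item Independently for each slot, draw a uniform address $a_j$. Write $\theta=\theta_{j,a_j}$, let $\eta_j=\theta[t_j]$, and draw $\xi_j\sim\mu_{B_j}(\cdot\,|\,\eta_j)$. Set
\begin{equation*}
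x_{j,a_j}=\Lambda^{\val(\theta[1],\ldots,\theta[t_j-1],\xi_j,0,\ldots,0)},
\end{equation*}
and $x_{j,a}=0$ for $a\neq a_j$.
\item Let $\sigma_j=\mathbf{1}[\xi_j>\eta_j]$ and $C(\sigma)=\sum_i(\sigma_{i,1}\vee\sigma_{i,2})$. Set $x_0=v(\sigma):=2\lfloor C(\sigma)/2\rfloor$.
\end{enumerate}
Each $z_j$ is then a nonzero integer power of $\Lambda$, and $z_j>1$ exactly when $\sigma_j=1$. Hence $g_{\w}(\x)=(-1)^{C(\sigma)}$. The quantum circuits ignore $x_0$, which is included for Corollary~\ref{cor:boosting}.

\subsection{Learning separations}

The \emph{average error} of a learner is its error averaged over the target, the training set and its own randomness.

\begin{thm}\label{thm:main}
For every $\varepsilon\in(0,1/2)$ there are constants $q$ and $c>0$ such that, for all large $d$ and suitable integers $B_j$, the task above has the following properties.\\
(i) Every implicit model with $M\leq2^{cd}$ training samples has average error at least $\varepsilon$, for any kernel and any rule for choosing its coefficients.\\
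(ii) More generally, so does every one-example model of size at most $2^{cd}+1$.\\
(iii) A data re-uploading model with $\lceil\log_2(d+1)\rceil$ qubits and at most $2d$ encoding gates can be trained from $M$ samples to average error at most
$$d/M+2^{-cd}.$$
So can a single-qubit model with $\mathcal{O}(d^2)$ encoding gates.\\
(iv) With trainable input weights, one qubit and at most $d$ rotations suffice. The trained expectation value is then within $0.1$ of the label, except with probability at most $d/M+2^{-cd}$.
\end{thm}

By (ii), explicit models need $\Omega(d)$ qubits for this task. Conversely, the exact mapping of Ref.~\cite{jerbi23} turns the first circuit in (iii) into an explicit model on $\mathcal{O}(d\log d)$ qubits that learns from $\mathcal{O}(d)$ samples. Explicit classifiers can therefore also be exponentially more sample efficient than all implicit ones.

The separation cannot be more than exponential in the number of encoding gates.

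\begin{corollary}\label{cor:tight}
Fix an error $\varepsilon\in(0,1/2)$. In the worst case over re-uploading classifiers with $D$ encoding gates, the best kernel method needs $2^{\Theta(D)}$ samples to learn them under all input distributions.
\end{corollary}

Our task also has a consequence for classical learning.

\begin{corollary}\label{cor:boosting}
For every $\varepsilon\in(0,1/2)$, there is an explicit class of majority votes of $\mathcal{O}(d)$ halfspaces in $\mathbb{R}^d$, each depending on $\mathcal{O}(1)$ coordinates, with two properties. Boosting learns it under every distribution with polynomially many samples and arithmetic operations. Any kernel method that learns it under every distribution to expected error below $\varepsilon$ needs $2^{\Omega(d)}$ samples.
\end{corollary}

\subsection{Why kernel methods fail}

A training point reveals $\sigma_j$ for a test point when it has the same address in slot $j$ and a larger depth. A re-uploading circuit can therefore copy each of its weights from the deepest example available. But a point that is deeper than the test point on one side is shallower on the other. A single feature thus learns about slots on one side only, and about a fraction $1/q$ of them.

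This feature of the task is essential. If all slots had the same depth and $q=1$, our proof would still exclude fixed feature maps of subexponential dimension. Yet the one feature $g_{1/\x'}(\x)$, with $\x'$ the deepest training point, would solve the task.

The proof has three steps. In Appendix~\ref{app:ladders}, we show that any classifier can be restricted, with almost no loss in accuracy, to a large grid on which its output depends only on the comparisons $\sigma$. In Appendix~\ref{app:structure}, we analyze the orders of magnitude of a kernel expansion on such a grid. We find that, outside a few exceptional directions, its sign is locally that of a sum of terms, each involving only the comparisons revealed by one example. In Appendix~\ref{app:lower}, we group these terms by side. The classifier then looks locally like $\sign(p_1+p_2)$, with $p_b$ depending on side $b$ only, and such functions are almost uncorrelated with the label. The circuits, their training and the corollaries are treated in Appendix~\ref{app:upper}.

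\section{Conclusion}

We have shown that the exponential sample advantage of variational models over kernel methods persists when only the predicted label counts. On our task, no choice of encoding, number of qubits, loss function or regularization removes it. The advantage comes from the way training examples are combined. A kernel model adds up contributions of single examples, whereas trainable gates let information from different examples interact inside the circuit.

\section{Discussion}

Our separation concerns the number of real-valued samples. The precision of the inputs is finite but comes from Ramsey's theorem, and we have not estimated it. With polynomial precision, the same lower bound would yield superpolynomial lower bounds for depth-two threshold circuits \cite{alman17,kamath20}. In particular, the question of Ref.~\cite{jerbi23} remains open for Boolean parities. The precision also has a physical cost. The circuits of Theorem~\ref{thm:main}(iii) have very small expectation values, and the circuit of (iv) avoids this by computing its angles classically to high precision.

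As in Refs.~\cite{daniely20,jerbi23}, training the circuit relies on an input distribution that reveals the target, and our training rule is not gradient descent. Corollary~\ref{cor:boosting} shows that efficient learning does not depend on this help. It also shows that the task offers no quantum advantage over classical learners in general. It would be interesting to find the least precision at which the separation appears, and the best constant in its exponent.

\appendix

\section{From average accuracy to exact sign patterns\label{app:ladders}}

A \emph{ladder} of length $L$ is a sequence $\xi^1<\eta^1<\cdots<\xi^L<\eta^L$. Its pairs are all the $(\xi^a,\eta^b)$. Our first lemma is a density version of the passage from trees to ladders in model theory \cite{hodges93}. Its martingale estimate is a form of the known discrepancy bound for comparisons \cite{viola15,braverman16}.

\begin{lemma}\label{lem:ladder}
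For all $L$ and $\gamma>0$, and all sufficiently large $B$, every set of pairs of $\mu_B$-measure at least $1/2+\gamma$ contains all pairs of some ladder of length $L$.
\end{lemma}

\begin{proof}
Call the pairs in the set good. Let $G=1$ on good pairs and $G=-1$ on the others. For sets of strings $X,Y$, define
$$\ex(X,Y)=\E_{\mu_B}[\mathbf{1}_X(\xi)\mathbf{1}_Y(\eta)G(\xi,\eta)].$$
We prove the following by induction on $p$. For every $\gamma>0$ and all sufficiently large $B$, if $\ex(X,Y)\geq\gamma$, there is an increasing sequence of $p$ strings, taken alternately from $X$ and $Y$ and starting in $X$, all of whose $X$--$Y$ pairs are good. By symmetry of $\mu_B$, the same then holds starting in $Y$. The lemma is the case $p=2L$ with $X=Y=\{0,1\}^B$, and the case $p=0$ is trivial.

For uniform $\eta$, let $a_l$ be the density of $X$ among the strings that share their first $l$ bits with $\eta$. This is a martingale in $[0,1]$. Let $s_l=1$ if bit $l$ of $\eta$ is $1$, and $s_l=-1$ otherwise. Conditioning on $\eta$ and on the position $l$ in the definition of $\mu_B$, set
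\begin{align*}
b_l&=\Pr[\xi\in X\,|\,\eta,l]=a_{l-1}-(a_l-a_{l-1}),\\
e_l&=\E[\mathbf{1}_X(\xi)G(\xi,\eta)\,|\,\eta,l],\\
g_l&=\Pr[\xi\in X,\ \xi<\eta,\ G(\xi,\eta)=1\,|\,\eta,l].
\end{align*}
For both values of $s_l$ we have $e_l\leq2g_l-s_lb_l$. Let $R=\max_{l'}|\sum_{l\leq l'}s_lb_l|$. Doob's inequality for the martingale $\sum_l s_la_{l-1}$, and Cauchy--Schwarz for $\sum_l|a_l-a_{l-1}|$, give $\E R\leq3\sqrt{B}$.

Write $e_{>l}=\sum_{l'>l}e_{l'}$. Call $l\in[B]$ \emph{useful} for $\eta$ if $\eta\in Y$ and $e_{>l}\geq\gamma B/2$. For every $\eta\in Y$,
\begin{equation}\label{eq:useful}
2\sum_{l\text{ useful}}g_l\geq e_{>0}-\gamma B/2-1-R.
\end{equation}
This is clear if $e_{>0}<\gamma B/2$. Otherwise, let $l_0$ be the first position that is not useful. Then $\sum_{l<l_0}e_l\geq e_{>0}-1-\gamma B/2$, and this sum is at most $2\sum_{l<l_0}g_l+R$.

Multiply Eq.~(\ref{eq:useful}) by $\mathbf{1}_Y(\eta)$ and take expectations, using $\E[\mathbf{1}_Ye_{>0}]\geq\gamma B$. For large $B$, we find that with probability at least $\gamma/8$ we have $\xi\in X$, $\xi<\eta$, the pair is good, and $l$ is useful for $\eta$. Fix $(\xi,l)$ for which the conditional probability of this event is at least $\gamma/8$. Given $(\xi,l)$, the string $\eta$ is uniform in a set $\mathcal{T}\cong\{0,1\}^{B-l}$ of strings with a common prefix, all larger than $\xi$. Let $Y'\subseteq\mathcal{T}$ be the set where the event holds. Usefulness gives $B-l\geq\gamma B/2$, and inside $\mathcal{T}$,
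$$\ex(X\cap\mathcal{T},Y')=\frac{\E_{\eta\in\mathcal{T}}[\mathbf{1}_{Y'}\,e_{>l}]}{B-l}\geq\frac{\gamma^2}{16}.$$
By induction there is a suitable sequence of length $p-1$ in $\mathcal{T}$ that starts in $Y'$. Prepending $\xi$ completes it.
\end{proof}

We now apply this lemma one coordinate at a time. For vectors $\xi,\eta$ with $\xi_j\neq\eta_j$ for all $j$, the \emph{type} $\sigma=\sigma(\xi,\eta)$ is given by $\sigma_j=\mathbf{1}[\xi_j>\eta_j]$.

\begin{lemma}\label{lem:purify}
For all $K,L$, every finite set $\Sigma$ and every $\gamma\in(0,1]$, there are $B_1,\ldots,B_K$ with the following property. Let $\Phi(\xi,\eta)\in\Sigma$ be any coloring of the support of $\mu=\bigotimes_j\mu_{B_j}$, and let $\score:\{0,1\}^K\times\Sigma\to[-1,1]$. Then there are ladders of length $L$, one in each coordinate, and a function $F:\{0,1\}^K\to\Sigma$ such that $\Phi(\xi,\eta)=F(\sigma(\xi,\eta))$ on the product of the ladders and, for uniform $\sigma$,
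$$\E_\sigma\score(\sigma,F(\sigma))\geq\E_\mu\score\big(\sigma(\xi,\eta),\Phi(\xi,\eta)\big)-\gamma.$$
\end{lemma}

\begin{proof}
We use induction on $K$, the case $K=0$ being trivial. Take $B_1,\ldots,B_{K-1}$ from the induction hypothesis for $\Sigma^2$ and $\gamma/2$.

Each pair $(\xi_K,\eta_K)$ induces a coloring of the first $K-1$ coordinates, which we call its slice. The number of possible slices does not depend on $B_K$. Let $S(\xi_K,\eta_K)$ be the score averaged over the first $K-1$ coordinates, and let $V=\E S-\gamma/2$. Let $S_0$ and $S_1$ have the law of $S$ given $\sigma_K=0$ and $\sigma_K=1$. The variables $S_0-V$ and $V-S_1$ lie in $[-3,3]$, and the mean of the first exceeds that of the second by $\gamma$. Integrating their tails, we find $u$ with
$$\Pr[S_0-V\geq u]-\Pr[V-S_1>u]\geq\gamma/6.$$
Thus the pairs with $S\geq V+(-1)^{\sigma_K}u$ have measure at least $1/2+\gamma/12$. By Lemma~\ref{lem:ladder}, they contain a ladder of any prescribed length once $B_K$ is large.

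Color each pair of indices $a<b$ of this ladder by the slices of $(\xi^a,\eta^b)$ and $(\xi^b,\eta^a)$. Ramsey's theorem gives $2L$ indices on which this coloring is constant. Taking $\xi$ and $\eta$ alternately from these indices yields a ladder of length $L$ whose slice is one coloring $\Phi_0$ whenever $\sigma_K=0$, and one coloring $\Phi_1$ whenever $\sigma_K=1$. Their two scores average to at least $V$. Apply the induction hypothesis to the coloring $(\Phi_0,\Phi_1)$, scored by this average.
\end{proof}

\section{The local structure of kernel expansions\label{app:structure}}

In this appendix we study matrices of the form
\begin{equation}\label{eq:expansion}
f(\xi,\eta)=\sum_{m=1}^r\alpha_m(\eta)\,\phi_m(\xi,\eta_{S_m}),
\end{equation}
where $S_m\subseteq\J$ is the set of coordinates of $\eta$ visible to feature $m$. Such matrices can have arbitrarily large rank. A \emph{subcube} with free set $J\subseteq\J$ is obtained from $\{0,1\}^{\J}$ by fixing all coordinates outside $J$.

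\begin{proposition}\label{prop:structure}
For every finite set $\J$ and every $r_0$, there is $L$ with the following property. Let $f$ have the form (\ref{eq:expansion}) with $r\leq r_0$ and all $|S_m|\leq s$. Suppose that $F:\{0,1\}^{\J}\to\{\pm1\}$ satisfies $F(\sigma(\xi,\eta))f(\xi,\eta)>0$ on a product of ladders of length $L$. Then there are sets $Z(\sigma)\subseteq\J$ with
$$|Z(\sigma)|\leq2s+\log_2r$$
such that the following holds. If the free set $J$ of a subcube $Q$ is disjoint from $Z(\sigma)$ for all $\sigma\in Q$, there are real functions $p_m$ with
\begin{equation}\label{eq:local}
F(\sigma)\sum_{m=1}^rp_m(\sigma_{S_m\cap J})>0\quad\text{for all }\sigma\in Q.
\end{equation}
\end{proposition}

There are finitely many choices of $(F,S_1,\ldots,S_r)$. It therefore suffices to prove the conclusion for a choice that is realized for every $L$, and we fix such a choice.

We use two known tools: the construction of indiscernible sequences \cite{hodges93}, and the fact that a determinant with one dominant term is nonzero, familiar from tropical rank \cite{develin05}. Ramsey arguments for comparisons also appear in Refs.~\cite{alon19,goos25}.

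\subsection{Passing to a homogeneous matrix}

From now on, \emph{rows} are vectors $\xi\in\mathbb{Q}^{\J}$ and \emph{columns} are vectors $\eta\in(\mathbb{R}\setminus\mathbb{Q})^{\J}$. The \emph{order type} of a finite list of rows and columns records, for each $j$, all comparisons ($<$, $=$, $>$) between their $j$-th coordinates.

\begin{lemma}\label{lem:homogeneous}
There is a matrix $f(\xi,\eta)$ with entries in an ordered field such that:\\
(a) $F(\sigma(\xi,\eta))f(\xi,\eta)>0$ for all rows and columns;\\
(b) the columns in any finite product set $\prod_jY_j$ have rank at most $\sum_m\prod_{j\in S_m}|Y_j|$;\\
(c) the sign of any given integer polynomial in the entries indexed by a list of rows and columns depends only on the order type of the list.
\end{lemma}

\begin{proof}
Treat the entries as constant symbols. Then (a)--(c) are collections of first-order sentences about ordered fields, with (b) expressed by vanishing minors. By the compactness theorem, it suffices to satisfy any finitely many of them.

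Take a real matrix (\ref{eq:expansion}) on ladders of length $L$. It satisfies (a). It satisfies (b) because each column is a combination of the vectors $\phi_m(\cdot,\eta_{S_m})$. An instance of (c) concerns one polynomial and one order type, with $N_j$ distinct values in coordinate $j$. Any choice of $N_j$-subsets of $[L]$, one for each $j$, realizes this order type: at index $a$, use $\xi^a$ for a row value and $\eta^a$ for a column value. Color the choice by the sign of the polynomial.

The product Ramsey theorem \cite{graham90} states that, for $L$ large, there are sets $H_j\subseteq[L]$ of any prescribed size such that all choices of subsets of the $H_j$ have the same color. Apply it successively to our finitely many colorings. Mapping the finitely many values that occur in coordinate $j$ increasingly into $H_j$ then satisfies all the given sentences.
\end{proof}

For a nonzero field element $y$, let $\ell(y)$ be its order of magnitude: $\ell(y)\leq\ell(y')$ means that $|y|\leq N|y'|$ for some integer $N$. Orders of magnitude form an ordered abelian group, with $\ell(yy')=\ell(y)+\ell(y')$. A sum is nonzero if one term has a strictly larger order than all the others. Every element bounded by an integer has a \emph{standard part}, the real number that defines the same cut in $\mathbb{Q}$, and taking standard parts is a ring homomorphism.

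We write $\ell(\xi,\eta)=\ell(f(\xi,\eta))$. By (c), the truth of an integer linear inequality between such quantities depends only on the order type.

\subsection{Slopes}

Call a column \emph{outer} if none of its coordinates lies in $[0,1]$. It has the same type with every row in $[0,1]^{\J}$, which we call its type. Its \emph{slope} is
$$h(\eta)=\ell(\bm{1},\eta)-\ell(\bm{0},\eta),$$
where $\bm{0}$ and $\bm{1}$ are the constant rows.

\begin{lemma}\label{lem:slopes}
Outer columns with distinct slopes are linearly independent.
\end{lemma}

\begin{proof}
List the columns $\eta^1,\ldots,\eta^N$ by increasing slope. Take rows $\xi^1,\ldots,\xi^N$ in $[0,1]^{\J}$ that increase strictly in every coordinate. By (c), for $a<a'$ and $b<b'$,
$$\ell(\xi^a,\eta^b)+\ell(\xi^{a'},\eta^{b'})>\ell(\xi^a,\eta^{b'})+\ell(\xi^{a'},\eta^b).$$
Undoing an inversion thus strictly increases the order of a term in the determinant. The diagonal term dominates all others, so the determinant is nonzero.
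\end{proof}

Let $W(\sigma)$ be the set of $j$ for which two outer columns of type $\sigma$ that differ only in coordinate $j$ have different slopes. By (c), if this holds for one such pair, it holds for all.

\begin{lemma}\label{lem:separable}
We have $|W(\sigma)|\leq s$. Moreover, suppose that the columns $\eta,\eta'$ agree on $W(\sigma)$, and that each has type $\sigma$ with both rows $\xi,\xi'$. Then
\begin{equation}\label{eq:separable}
\ell(\xi,\eta)-\ell(\xi,\eta')=\ell(\xi',\eta)-\ell(\xi',\eta').
\end{equation}
\end{lemma}

\begin{proof}
Suppose that two outer columns $\eta,\eta'$ of type $\sigma$ have equal slopes and that $\eta_j\neq\eta'_j$. Perturb $\eta'_j$ slightly to get $\eta''$. By (c), $h(\eta'')=h(\eta)=h(\eta')$, so $j\notin W(\sigma)$. Hence columns that differ on $W(\sigma)$ have different slopes. Take a product set of outer columns of type $\sigma$, with $N$ values in each coordinate of $W(\sigma)$ and one value in the others. Lemma~\ref{lem:slopes} and (b) give $N^{|W(\sigma)|}\leq rN^s$ for all $N$, so $|W(\sigma)|\leq s$.

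For the second claim, assume first that $\xi<\xi'$ in every coordinate. Then $(\xi,\xi',\eta,\eta')$ has the order type of $(\bm{0},\bm{1},\tilde\eta,\tilde\eta')$, for outer columns $\tilde\eta,\tilde\eta'$ of type $\sigma$ that agree on $W(\sigma)$. Changing one coordinate at a time shows that their slopes are equal, which gives Eq.~(\ref{eq:separable}). In general, compare both $\xi$ and $\xi'$ with a row slightly above their coordinatewise maximum.
\end{proof}

\subsection{Exceptional directions}

For each type $\sigma$, define a row $\xi^\sigma$ and a column $\eta^\sigma$ by $(\xi^\sigma_j,\eta^\sigma_j)=(2,-\sqrt2)$ if $\sigma_j=1$, and $(-2,\sqrt2)$ otherwise. Let $\mathcal{B}$ be the set of rows in $(0,1)^{\J}$. Put $h_\sigma=h(\eta^\sigma)$ and $u_\sigma(\xi)=\ell(\xi,\eta^\sigma)$ for $\xi\in\mathcal{B}$. By Lemma~\ref{lem:slopes} and (b), the $h_\sigma$ take at most $r2^s$ values.

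By (c), raising all coordinates of $\xi$ changes $u_\tau-u_\sigma$ by an amount with the sign of $h_\tau-h_\sigma$. In particular, $u_\tau-u_\sigma$ is constant if $h_\tau=h_\sigma$, since any two rows of $\mathcal{B}$ have a common strict upper bound in $\mathcal{B}$.

A \emph{$j$-move} lowers coordinate $j$ and raises all the others. When $h_\sigma<h_\tau$, call $j$ \emph{critical} for $\{\sigma,\tau\}$ if $j$-moves strictly decrease $u_\tau-u_\sigma$. By (c), this does not depend on the move. A pair has at most one critical coordinate, because for $j\neq j'$ a $j$-move followed by a $j'$-move can raise every coordinate.

\begin{lemma}\label{lem:critical}
There are sets $K(\sigma)$ of size at most $s+\log_2r$ such that any coordinate critical for a pair $\{\sigma,\tau\}$ lies in $K(\sigma)\cup K(\tau)$.
\end{lemma}

\begin{proof}
Store the distinct slopes $h_\sigma$ in a balanced binary search tree, and choose for each node a representative type with that slope. A node has at most $\log_2(r2^s)$ proper ancestors. Let $K(\sigma)$ collect the critical coordinates of the pairs $\{\sigma,\pi\}$, where $\pi$ represents a proper ancestor of the node $h_\sigma$.

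Let $j$ be critical for $\{\sigma,\tau\}$, with $h_\sigma<h_\tau$. Let $\pi$ represent the lowest common ancestor of their nodes, so that $h_\sigma\leq h_\pi\leq h_\tau$. A $j$-move decreases $(u_\tau-u_\pi)+(u_\pi-u_\sigma)$, so it decreases one of the two summands. That summand is not constant, so its two slopes differ and $j$ is critical for its pair. Hence $j\in K(\tau)$ or $j\in K(\sigma)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:structure}}

Set $Z(\sigma)=W(\sigma)\cup K(\sigma)$, and let $Q$ and $J$ be as in the proposition. We may assume $J\neq\emptyset$. We use rows in $\mathcal{B}$ and \emph{admissible} columns: those with $\eta_j\in(0,1)$ for $j\in J$ and $\eta_j=\eta^\sigma_j$ for $j\notin J$, where $\sigma$ is any element of $Q$. The types of such pairs are exactly the elements of $Q$. For $\sigma\in Q$, define the positive rank-one matrix
$$\omega_\sigma(\xi,\eta)=\left|\frac{f(\xi,\eta^\sigma)f(\xi^\sigma,\eta)}{f(\xi^\sigma,\eta^\sigma)}\right|.$$
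Since $W(\sigma)\cap J=\emptyset$, Eq.~(\ref{eq:separable}) gives
\begin{equation}\label{eq:scale}
\ell(\xi,\eta)=\ell(\omega_\sigma(\xi,\eta))\quad\text{if }\sigma(\xi,\eta)=\sigma.
\end{equation}

\emph{The matrices $\omega_\sigma$ are ordered by magnitude.} For $\sigma,\tau\in Q$, let $\Delta=\ell(\omega_\tau)-\ell(\omega_\sigma)$. This equals $(u_\tau-u_\sigma)(\xi)$ plus a function of $\eta$. By (c), its sign in $\{-,0,+\}$ depends only on the type of $(\xi,\eta)$. We claim that this sign is constant.

Otherwise it differs at two types in $Q$ that differ in a single coordinate $j\in J$. Exchanging $\sigma$ and $\tau$ if needed, assume that it is larger at the type whose $j$-th bit is $1$. For any $\xi,\xi'\in\mathcal{B}$ with $\xi_j>\xi'_j$, one admissible $\eta$ gives $(\xi,\eta)$ and $(\xi',\eta)$ these two types. So $u_\tau-u_\sigma$ is larger at $\xi$ than at $\xi'$ whenever $\xi_j>\xi'_j$. This means that $h_\tau>h_\sigma$ and that $j$ is critical. By Lemma~\ref{lem:critical}, $j\in Z(\sigma)\cup Z(\tau)$, contrary to our assumption on $J$.

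\emph{A matrix of small rank.} Suppose that Eq.~(\ref{eq:local}) has no solution. By Gordan's theorem of the alternative, there is a nonzero $\psi:Q\to\mathbb{Q}$ with $F\psi\geq0$ that is orthogonal to every function of $\sigma_{S_m\cap J}$, for every $m$. Let $\chi_U(\sigma)=(-1)^{\sum_{j\in U}\sigma_j}$, and expand
$$\psi\chi_J=\sum_{U\subseteq J}c_U\chi_U.$$
The coefficient $c_U$ is proportional to $\langle\psi,\chi_{J\setminus U}\rangle$. Thus $c_U\neq0$ implies $|U\cup(S_m\cap J)|\leq|J|-1$ for all $m$.

Restrict to a product set of admissible columns with $N$ values in each coordinate of $J$, and fix $U$ with $c_U\neq0$. Once $\eta_U$ is fixed, multiplying $f$ entrywise by $\chi_U(\sigma(\xi,\eta))$ only changes the signs of rows. Applying (b) for each of the $N^{|U|}$ values of $\eta_U$ shows that $\chi_Uf$ has rank at most $rN^{|J|-1}$.

Choose $\sigma^*$ in the support of $\psi$ for which $\omega_{\sigma^*}$ has the largest order. Dividing by $\omega_{\sigma^*}$ rescales rows and columns, so the matrix
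$$A(\xi,\eta)=(\psi\chi_J)(\sigma(\xi,\eta))\,\frac{f(\xi,\eta)}{\omega_{\sigma^*}(\xi,\eta)}$$
has rank at most $2^{|J|}rN^{|J|-1}$. By Eq.~(\ref{eq:scale}) and the choice of $\sigma^*$, its entries are bounded by integers. Their standard parts form a real matrix with the same rank bound. By (c), the standard part of an entry depends only on its type $\sigma$; call it $e(\sigma)$. Since $F\psi\geq0$, we have $\chi_Je\geq0$ on $Q$, with strict inequality at $\sigma^*$. Therefore
\begin{equation}\label{eq:top}
\sum_{\sigma\in Q}\chi_J(\sigma)e(\sigma)>0.
\end{equation}

\emph{The same matrix has large rank.} The grid of columns has $(N-1)^{|J|}$ bounded cells. Choose one row whose $J$-coordinates lie in each cell. For each cell, take the alternating sum of the columns of the real matrix at its $2^{|J|}$ corners. On the row of any other cell, this sum cancels along a coordinate in which the two cells differ. On the cell's own row, it equals the sum in Eq.~(\ref{eq:top}) up to sign. The rank is thus at least $(N-1)^{|J|}$, which is a contradiction for large $N$.\qed

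\section{Lower bound for one-example models\label{app:lower}}

\subsection{Sums over the two sides}

\begin{lemma}\label{lem:correlation}
Let $y,y'\in\{0,1\}^N$ be independent and uniform, let $C_0$ be an integer, and set $C=C_0+\sum_i(y_i\vee y'_i)$. For each even $v$, let $F_v(y,y')$ be the sign of a nowhere vanishing function $p_v(y)+p'_v(y')$. Then, with an absolute implied constant,
$$\E\big[(-1)^CF_{2\lfloor C/2\rfloor}(y,y')\big]\leq\mathcal{O}(N^{-1/3}\log N).$$
\end{lemma}

\begin{proof}
The expectation equals $\sum_{v\text{ even}}\E[F_vH_v]$, where
\begin{align*}
H_v(y,y')&=\mathbf{1}[C=v]-\mathbf{1}[C=v+1]\\
&=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm{i}\varphi(C-v)}(1-e^{-\mathrm{i}\varphi})\,d\varphi.
\end{align*}
Up to a phase, the matrix $2^{-N}e^{\mathrm{i}\varphi C}$ is the $N$-th tensor power of
$\frac12\left(\begin{smallmatrix}1&e^{\mathrm{i}\varphi}\\e^{\mathrm{i}\varphi}&e^{\mathrm{i}\varphi}\end{smallmatrix}\right)$.
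This $2\times2$ matrix has Frobenius norm $1$ and a determinant of modulus $|\sin(\varphi/2)|/2$. Its squared spectral norm is therefore at most $1-\varphi^2/(4\pi^2)$, and
$$\|2^{-N}H_v\|\leq\frac1{2\pi}\int_{\mathbb{R}}|\varphi|\,e^{-N\varphi^2/(8\pi^2)}d\varphi=\frac{4\pi}N.$$
By Cauchy--Schwarz, $|\E[\mathbf{1}_RH_v]|\leq4\pi/N$ whenever $R$ is a union of rectangles with disjoint row sets and disjoint column sets.

Sort the $2^{N+1}$ numbers $p_v(y)$ and $-p'_v(y')$, and write their positions with $N+1$ bits. Then $F_v(y,y')=1$ exactly when $y$ comes after $y'$. The pairs whose positions first differ at a given bit, with a given value of $F_v$, form such a union $R$. The pairs whose positions agree on the first $\lceil\log_2N\rceil$ bits have probability at most $2/N$. Hence $|\E[F_vH_v]|=\mathcal{O}(\log N/N)$.

Sum this bound over the $v$ within $N^{2/3}+1$ of $\E C$. The remaining terms contribute at most $\Pr[|C-\E C|>N^{2/3}]\leq N^{-1/3}$, by Chebyshev's inequality.
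\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i) and (ii)}

\emph{Constants.} Let $\gamma=(1-2\varepsilon)/4$. Choose $N$ so that the bound of Lemma~\ref{lem:correlation} is at most $\gamma$, and set
$$\delta=\frac{\gamma}{3\cdot4^NN(N+2)},\qquad q=\lceil6/\delta\rceil,\qquad c=\frac{\delta}{7q}.$$
Let $k=\lfloor(d-1)/(2q)\rfloor$. For large $d$, a size $r\leq2^{cd}+1$ satisfies $r\leq2^{\delta k/2}$. Take $L$ from Proposition~\ref{prop:structure} with $r_0=2^k$. Take the $B_j$ from Lemma~\ref{lem:purify}, for this $L$ and $\gamma$, with $K=2k$ and $\Sigma=\{\pm1\}^{\lfloor k/2\rfloor+1}$. These choices depend only on $\varepsilon$ and $d$. We show that the average correlation between prediction and label is at most $4\gamma$, which means that the average error is at least $\varepsilon$.

\emph{Conditioning.} Fix the randomness of the learner. At most $r$ examples enter the features. The others affect only the coefficients and can be generated from $\w$ and independent randomness, which we also fix.

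Condition on the levels and addresses of the test point and of $e_1,\ldots,e_r$. Let $S_m$ be the set of slots in which $e_m$ has the address of the test point and a larger depth. When the two levels differ, $S_m$ lies in one side, and $|S_m|$ is binomial with mean $k/q\leq\delta k/6$. By a Chernoff bound, it exceeds $\delta k$ with probability at most $2^{-\delta k}$. So, outside an event of probability at most $r(2^{-k}+2^{-\delta k})\leq\gamma$, no $e_m$ has the level of the test point and all $|S_m|\leq\delta k$. We assume this from now on.

Let $(\xi_j,\eta_j)_{j\in\J}$ be the digits used in step 2 for the test point. Condition on all digits of the target other than the $\eta_j$, and on the digits drawn in step 2 for $e_1,\ldots,e_r$. The latter were drawn at other depths, so $(\xi,\eta)$ still has the law $\bigotimes_j\mu_{B_j}$. Now the example $e_m$, including its label, is a function of $\eta_{S_m}$. The coefficients are functions of $\eta$. The test point is a function of $\xi$ and $x_0$.

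For each even $v\in\{0,\ldots,k\}$, evaluating the model at the test point with $x_0$ replaced by $v$ thus gives a function $f_v(\xi,\eta)$ of the form (\ref{eq:expansion}). Adding a small positive constant removes its zeros without changing any prediction. The number of terms is then at most $r+1\leq2^{\delta k}$.

\emph{Restricting to ladders.} Apply Lemma~\ref{lem:purify} to the coloring $(\sign f_v)_v$. At type $\sigma$, score a color by its component $v(\sigma)$ times $(-1)^{C(\sigma)}$. We obtain ladders on which $\sign f_v=F_v(\sigma)$ for all $v$, and the conditional correlation is at most
\begin{equation}\label{eq:purified}
\gamma+\E_\sigma\big[(-1)^{C(\sigma)}F_{v(\sigma)}(\sigma)\big].
\end{equation}
Proposition~\ref{prop:structure} gives sets $Z_v(\sigma)$ of size at most $3\delta k$. Let $\bar Z(\sigma)$ be the union of the $Z_v(\sigma)$ with $|v-C(\sigma)|\leq N+1$. Then $|\bar Z(\sigma)|\leq3(N+2)\delta k$.

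\emph{Random subcubes.} Choose a uniform set $I\subseteq[k]$ of size $N$, and a uniform subcube $Q$ with free set $J=I\times\{1,2\}$. A uniform point of $Q$ is uniform in $\{0,1\}^{\J}$ and independent of $I$. The probability that $\bar Z(\sigma)$ meets $J$ for some $\sigma\in Q$ is therefore at most
$$4^N\cdot\frac Nk\cdot3(N+2)\delta k=\gamma.$$
Suppose this does not happen. Since $C$ varies by at most $N$ on $Q$, Eq.~(\ref{eq:local}) holds for $F_v$ whenever $v=v(\tau)$ for some $\tau\in Q$. Each $S_m$ lies in one side, so these $F_v$ have the form required by Lemma~\ref{lem:correlation}. The correlation on $Q$ is then at most $\gamma$.

The quantity in Eq.~(\ref{eq:purified}) is thus at most $3\gamma$. Adding the event excluded earlier gives $4\gamma$. This proves (ii), and (i) is a special case.\qed

\section{Upper bounds\label{app:upper}}

\subsection{Three re-uploading circuits}

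\emph{Logarithmically many qubits.} Use orthonormal basis states $|{*}\rangle$, $|0\rangle$ and $|j,a\rangle$, of which there are at most $d+1$. On the span of $|0\rangle$ and the $2q$ states of group $i$, define unit vectors
$$|X_i\rangle\propto|0\rangle+\sum_{j,a}x_{j,a}|j,a\rangle,\quad|W_i\rangle\propto|0\rangle-\sum_{j,a}w_{j,a}|j,a\rangle,$$
with positive normalization factors. Each can be prepared from $|0\rangle$ by $2q$ real two-level rotations inside this span.

Start in $(|{*}\rangle+|0\rangle)/\sqrt2$. For $i=1,\ldots,k$, apply the preparation of $|X_i\rangle$ followed by the inverse preparation of $|W_i\rangle$. The states of group $i$ are unoccupied before round $i$, so this round multiplies the amplitude of $|0\rangle$ by $\langle W_i|X_i\rangle$. The observable $|{*}\rangle\langle0|+|0\rangle\langle{*}|$ then has expectation value $\prod_i\langle W_i|X_i\rangle$. This is a positive multiple of
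$$\Pi=\prod_{i=1}^k(1-z_{i,1}-z_{i,2}),$$
whose sign is $g_{\w}(\x)$ whenever $\Pi\neq0$. Up to a fixed permutation of basis states, a two-level rotation is a multiply controlled $R_Y$ gate. It can be built from two uncontrolled $R_Y$ gates and fixed gates. The circuit thus has $4kq\leq2d$ encoding gates.

\emph{One qubit.} We multiply by taking commutators, in the manner of Refs.~\cite{barrington89,benor92}. Say that a circuit depending on a small parameter $\lambda$ has leading term $\lambda^euP$ if it equals $\exp(-\mathrm{i}\lambda^euP+\mathcal{O}(\lambda^{e+1}))$, where $e\geq1$. Composing circuits with the same $e$ and $P$ adds their leading terms. The group commutator of circuits with leading terms $\lambda^euX$ and $\lambda^{e'}u'Y$ has leading term $2\lambda^{e+e'}uu'Z$. Conjugation by a fixed Clifford gate changes $P$ at will.

Commutators of the gates $e^{-\mathrm{i}\lambda x_{j,a}X}$ and $e^{\mathrm{i}\lambda w_{j,a}Y/2}$, together with the gate $e^{-\mathrm{i}\lambda^2Z}$, produce the leading term $\lambda^2(1-z_{i,1}-z_{i,2})Z$ with $4q$ encoding gates. A balanced binary tree of commutators then produces $2^{k-1}\lambda^{2k}\Pi\,Y$. Each leaf is used at most $2k$ times, which gives at most $8qk^2$ encoding gates. Applying this circuit to $|0\rangle$ and measuring $X$ yields $2^k\lambda^{2k}\Pi+\mathcal{O}(\lambda^{2k+1})$. Only finitely many inputs and weights occur in the task and in the training rule below. A single small $\lambda>0$ therefore gives the sign of $\Pi$ for all of them with $\Pi\neq0$.

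\emph{One qubit with trainable input weights.} Start in $|+\rangle$. For each group $i$, with $z=z_{i,1}$ and $z'=z_{i,2}$, apply
$$R_Z(\pi z')\,R_Z(\tfrac{\pi z}2)\,R_X(-\pi z')\,R_Z(\tfrac{\pi z}2)\,R_X(\pi z'),$$
and finally measure $X$. This uses $5k\leq d$ rotations. For $z,z'\in\{0,1\}$, the product above is $R_Z(\pi(z\vee z'))$. Since $\Lambda\equiv1\pmod8$, any positive power of $\Lambda$ acts in these gates exactly like $1$. A negative power gives gates within $\pi/(2\Lambda)$ of the identity. If all $z_j$ are nonzero integer powers of $\Lambda$, the expectation value is therefore within $5k\pi/\Lambda<0.1$ of $g_{\w}(\x)$.

\subsection{Proof of Theorem~\ref{thm:main}(iii) and (iv)}

The depth of a nonzero component $x_{j,a}$ can be read from the input, as the number of nonzero digits of $\log_\Lambda x_{j,a}$. For each $(j,a)$, take a training point in which this component is nonzero and of largest depth, and set $\hat w_{j,a}=1/x_{j,a}$. If there is no such point, set $\hat w_{j,a}=1$. Run any of the three circuits with the weights $\hat{\w}$.

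Consider a test point and a slot $j$. Suppose that the training point selected for $(j,a_j)$ has depth larger than $t_j$. Its word then agrees with $\theta_{j,a_j}$ in the first $t_j$ digits. Hence $\hat w_{j,a_j}x_{j,a_j}$ is a nonzero integer power of $\Lambda$, and it exceeds $1$ exactly when $\sigma_j=1$. If this holds in all slots, all three circuits behave as claimed. For a given slot, it fails with probability
$$\frac1T\sum_{t=1}^T\Big(1-\frac{T-t}{qT}\Big)^M\leq\frac1T+\int_0^1e^{-Mu/q}du\leq\frac1T+\frac qM.$$
A union bound over the $2k$ slots gives at most $d/M+2k2^{-k}\leq d/M+2^{-cd}$ for large $d$.\qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The lower bound follows from Theorem~\ref{thm:main}, applied with a slightly larger $\varepsilon$ and $d=\lfloor D/2\rfloor$. For the upper bound, a model with encoding angles $h_1,\ldots,h_D$ is a linear combination of the $3^D$ products whose $l$-th factor is $1$, $\cos h_l(\x)$ or $\sin h_l(\x)$. These products are the features of the quantum kernel $\prod_l\cos^2[(h_l(\x)-h_l(\x'))/2]$. Projecting the target onto the span of the embedded training points shows that some implicit model with this kernel classifies the training set correctly. Linear classifiers on these features have VC dimension at most $3^D$. Any consistent one therefore reaches error $\varepsilon$ from $\mathcal{O}(3^D)$ samples \cite{shalev14}.
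\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boosting}]
For arbitrary real weights $\w$, take the majority vote of the $2k+1$ halfspaces
\begin{align*}
&\sign(1-z_{i,1}-z_{i,2}),&&i=1,\ldots,k,\\
&\sign(x_0+\tfrac12-l),&&l=0,\ldots,k.
\end{align*}
On the support of $\mathcal{D}_{\w}$, the votes sum to $2(x_0-C)+1=(-1)^C$. The majority thus equals $g_{\w}$ there, and Theorem~\ref{thm:main}(i) gives the lower bound.

Under any distribution, one of the voters has correlation at least $1/(2k+1)$ with the majority. Use as base class all halfspaces on the $2q$ coordinates of one group, together with the thresholds on $x_0$. For constant $q$, this class has VC dimension $\mathcal{O}(\log k)$. Its best member on $M$ weighted points can be found by enumeration with $kM^{\mathcal{O}(q)}$ operations. AdaBoost \cite{freund97} then returns a consistent vote of $\mathcal{O}(k^2\log M)$ base classifiers. The VC bound for such votes \cite{shalev14} shows that polynomially many samples suffice.
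\end{proof}

\end{document}
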